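\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{conjecture}{Conjecture}

\let\leq\leqslant
\let\geq\geqslant
\let\setminus\smallsetminus

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\title{Playing Tron on Grid Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the game \texttt{Tron}, Alice and Bob choose start vertices in a graph and then alternately extend two disjoint paths.
Hoske, Rollin, Ueckerdt and Walzer asked how large Bob's lead can be on a given class of graphs, and answered this for weighted trees.
We consider the boards from which the game originates: connected induced subgraphs of the square grid.
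On unweighted grid graphs with at most $h$ holes, we show that the supremum of Bob's lead, as a fraction of all vertices, is $1-\Theta(1/(h+1))$.
In particular, it is bounded away from $1$ on boards without holes, whatever their size and shape.
For arbitrary non-negative weights on $n$ vertices we prove the upper bound $1-\Omega(1/((h+1)\log n))$.
\end{abstract}

\maketitle

\section{Introduction}

When two players compete for the vertices of a graph, one would like to know which features of the graph allow one of them to take nearly everything.
We study this question for \texttt{Tron}, which was introduced as a game on graphs by Bodlaender and Kloks~\cite{BK90}.
Alice claims a start vertex, and then Bob claims a different one.
From then on they alternate, Alice first, each claiming a free neighbor of the vertex he or she claimed last.
A player who can move must do so, and the game ends when both are stuck.

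We use the scoring of Hoske, Rollin, Ueckerdt and Walzer~\cite{HRUW14}.
An \emph{instance} $(G,w)$ is a graph with non-negative vertex weights of total sum $1$.
Its \emph{value} $\Delta(G,w)$ is the weight of Bob's path minus the weight of Alice's path, when Bob plays to maximize this difference and Alice plays to minimize it.
If all weights are equal, the instance is \emph{unweighted} and we write $\Delta(G)$.
The extremal problem of~\cite{HRUW14} includes the following question.
\begin{center}
\textit{How large can the value be on a given class of graphs?}
\end{center}

On weighted trees the answer is $1/5$~\cite{HRUW14}.
On general graphs the value can be arbitrarily close to $1$, even without weights, as Miltzow~\cite{M12} showed with non-planar examples.
Neither result covers the boards on which \texttt{Tron} is usually played, which are pieces of the square grid, possibly with obstacles.

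A \emph{grid graph} is a finite connected induced subgraph of the square grid $\Z^2$, drawn in the plane in the usual way.
A \emph{hole} is a bounded face that is not a unit square.
We show that the number of holes governs how unfair the game can be.

\begin{theorem}\label{thm:main}
Let $\mathcal{G}_h$ be the class of grid graphs with at most $h$ holes.
There are constants $c,C>0$ such that for every $h\geq 0$ the unweighted game satisfies
\[
 1-\frac{C}{h+1}\;\leq\;\sup_{G\in\mathcal{G}_h}\Delta(G)\;\leq\;1-\frac{c}{h+1}.
\]
\end{theorem}

Already $\mathcal{G}_0$ contains all rectangular boards, so it has unbounded treewidth and contains every planar graph as a minor.
In a tree, Alice's start vertex cuts the board by itself.
In a grid graph she may need a long wall, which she can extend at one end only, while Bob may be running right beside her.

The upper bound is a special case of the next theorem, which also covers weighted instances.
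A \emph{boundary vertex} is a vertex incident to a hole or to the outer face.

\begin{theorem}\label{thm:alice}
There is a constant $c>0$ such that the following holds for every instance $(G,w)$ in which $G$ is a grid graph with $n\geq2$ vertices and $h$ holes.
\begin{enumerate}[label=(\roman*)]
\item If the instance is unweighted, or if all the weight lies on boundary vertices, then $\Delta(G,w)\leq 1-c/(h+1)$.
\item For arbitrary weights, $\Delta(G,w)\leq 1-c/((h+1)\log n)$.
\end{enumerate}
\end{theorem}

Our strategies keep the stated amount of weight away from Bob; Alice need not collect it herself.
We have not optimized the constants, and we were not able to remove the factor $\log n$ in~(ii), even for rectangular boards.

Theorem~\ref{thm:alice} is proved in Section~\ref{sec:alice}.
Section~\ref{sec:bob} contains the construction that completes Theorem~\ref{thm:main}, and Section~\ref{sec:open} states two conjectures.

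\subsection*{Related work}

The closest results are those of~\cite{HRUW14} and~\cite{M12} mentioned above.
Miltzow also constructs planar graphs on which the \emph{ratio} of the two path lengths is of order $\sqrt n$, and asks which graph classes admit such lopsided games.
Our construction borrows his idea of letting Bob wait until Alice has chosen a direction on a long cycle and then cutting her off.
From~\cite{HRUW14} we take the approach of listing simple strategies for Alice and showing that they cannot all fail.

Regarding complexity, \texttt{Tron} is solvable in polynomial time on trees~\cite{BK90} and PSPACE-complete in general~\cite{M12}.
Viglietta~\cite{V14} proves NP-hardness for a version of the arcade game.

For the \texttt{Graph Sharing Game}, G\k{a}gol, Micek and Walczak~\cite{GMW17} obtain a result in the same spirit as ours: the first player secures a constant share on graphs of odd order with a forbidden subdivision.
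Races for vertices in which the players leave no walls behind are studied in the competing salesmen problem~\cite{FFFS04}.
The choice of start vertices is related to the one-round \texttt{Voronoi Game}~\cite{GMPPR14} and to Condorcet points of rectilinear polygons~\cite{CD95}.
Cutting a board without holes along vertical segments to obtain a tree is a standard tool for such polygons and for squaregraphs; see~\cite{BCE10}.

\section{Proof of Theorem~\ref{thm:alice}}\label{sec:alice}

Fix an instance $(G,w)$, where $G=(V,E)$ is a grid graph with $n\geq 2$ vertices and $h$ holes.
Let $\eps$ be the largest number such that Alice can force Bob's final path to miss a total weight of at least $\eps$.
Then $\eps>0$ and $\Delta(G,w)\leq 1-\eps$, so our task is to bound $\eps$ from below.
Throughout this section, $O(\cdot)$ hides absolute constants only.

The \emph{height} of a vertex is its second coordinate, $\|\cdot\|$ is the $\ell_1$-norm, and the \emph{length} of a path is its number of edges.
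After the start vertices are chosen, \emph{round $j$} consists of Alice's $j$-th move followed by Bob's $j$-th move.
A player who is stuck stays in place.

A vertex set is \emph{heavy} if its weight exceeds $\eps$.
A set $P$ \emph{separates} two sets $X$ and $Y$ if no component of $G-P$ meets both, and $P$ is \emph{decisive} if it separates two heavy sets.
If Alice claims a decisive set, then Bob misses a heavy set entirely.
By the definition of $\eps$, she has no strategy that always achieves this.

We will use the following observation.
Suppose Alice starts at one end of a path of length $k$, and Bob starts at distance at least $k$ from the other end.
Then Alice can claim the whole path, because the vertex she wants in round $j$ has distance at least $j$ from Bob's start.

\begin{lemma}\label{lem:fork}
Let $P$ be a shortest path in $G$, and let $P_1$ and $P_2$ be its subpaths from some vertex $p$ to its two ends.
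Then $P_1$ and $P_2$ are not both decisive.
In particular, $w(P)\leq 2\eps$.
\end{lemma}

\begin{proof}
Let Alice start at $p$.
Bob's distances to the ends of $P$ sum up to at least the length of $P$, so by the observation she can claim $P_1$ or $P_2$.
For the last statement, choose $p$ so that both subpaths have weight at least $w(P)/2$, and note that a heavy set separates itself from itself.
\end{proof}

In Subsection~\ref{sub:rect} we bound the weight of a rectangle in terms of $\eps$.
In Subsection~\ref{sub:partition} we cut $G$ into columns and corridors, and in Subsection~\ref{sub:cut} we bound the weight of a corridor.
The theorem follows because $O(h+1)$ such pieces cover $G$.

\subsection{Encircling Strategies}\label{sub:rect}

A \emph{rectangle} is a subset of $V$ of the form $[x_1,x_2]\times[y_1,y_2]$, where intervals consist of integers.
Its \emph{side lengths} are $x_2-x_1$ and $y_2-y_1$.
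Alice's first strategy is to run through the middle of a small, distant rectangle, and then to encircle the half on whose side Bob is not.

\begin{lemma}\label{lem:encircle}
Let $R$ be a rectangle containing the origin, and let $S=[x_1,x_2]\times[y_1,y_2]\subseteq R$ with $x_1,y_1\geq1$.
Put $D=x_1+y_1$.
Suppose that $w(S)>6\eps$ and that the side lengths of $S$ are at most $D/5$.
If Alice starts at the origin and Bob starts at a vertex $b$ with
\begin{equation}\label{eq:dominate}
 \|v-b\|\geq\|v\|\qquad\text{for all }v\in\Z_{\geq0}^2,
\end{equation}
then Alice can claim a decisive set.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fork}, every horizontal or vertical segment has weight at most $2\eps$.
Hence $x_1<x_2$.
Moreover, if $y_0$ is a weighted median of the heights in $S$, then the parts $S^+$ and $S^-$ of $S$ strictly above and strictly below height $y_0$ are both heavy.

Alice walks straight to $(0,y_0)$ and then straight to $q=(x_2,y_0)$.
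By~\eqref{eq:dominate} she gets this entire path $P$, and she arrives at $q$ in round $T=x_2+y_0$.
Extend $P$ by the \emph{back ray} $\{(0,y): y<0\}$ and the \emph{front ray} $\{(x,y_0):x>x_2\}$.
The resulting curve splits the rest of $\Z^2$ into an upper part containing $S^+$ and a lower part containing $S^-$.

Suppose that after round $T$ Bob is not in the upper part.
Then Alice continues along the path $Q$ that goes from $q$ up to $(x_2,y_2)$, left to $(x_1,y_2)$, and down to $(x_1,y_0+1)$.
The set $P\cup Q$ separates $S^+$ and $S^-$.
As $D\leq T\leq 7D/5$ and $Q$ has length at most $3D/5$, she is done by round $2D$, unless Bob claims a vertex of $Q$.

Assume he does, for the first time at the vertex $u$ in round $j$.
Then $j\leq 2D$, and $j\geq D$ by~\eqref{eq:dominate}.
Between rounds $j$ and $T$, in whichever order they come, Bob visits one of the two rays.
Let $z$ be the visit closest in time to round $j$.
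The back ray has distance more than $D$ from $S$, so $z$ lies on the front ray.
By~\eqref{eq:dominate} he reaches $z$ only after round $T$.
Thus he walks from $z$ to $u$, and does so through the upper part, avoiding $Q$.

If $u$ lies on one of the first two segments of $Q$, he needs at least $\|u-z\|\geq\|u-q\|$ steps for this.
If $u$ lies on the third segment, he has to cross the line $x=x_2$ above height $y_2$.
In both cases he needs at least as many steps as Alice needs from $q$ to $u$.
So she reaches $u$ first, a contradiction.

If Bob is in the upper part after round $T$, then Alice goes around $S^-$ instead, and the same argument applies.
\end{proof}

\begin{lemma}\label{lem:rect}
Every rectangle $R$ has weight $O(\eps\log n)$.
If the instance is unweighted, or if all the weight lies on boundary vertices, then $w(R)=O(\eps)$.
\end{lemma}

\begin{proof}
The boundary vertices in $R$ lie on its four sides, so their total weight is at most $8\eps$.
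It remains to treat arbitrary weights and the unweighted case.

Place the origin at a coordinatewise weighted median of $R$.
Then each of the four closed half-planes bounded by a coordinate axis contains at least half the weight of $R$.
Call a rectangle $S\subseteq R$ \emph{small} if it avoids both axes and its side lengths are at most $\frac15\min_{v\in S}\|v\|$.

We claim that in one of the four half-planes all small rectangles have weight at most $6\eps$.
Otherwise let Alice start at the origin.
By symmetry, assume that Bob's start $b=(b_1,b_2)$ satisfies $b_1\leq-|b_2|$.
Then $\|v-b\|\geq\|v\|$ for all $v$ in the half-plane $x\geq0$.
This half-plane contains a small rectangle of weight more than $6\eps$.
After a reflection, if necessary, Lemma~\ref{lem:encircle} lets Alice claim a decisive set.
This proves the claim.

For $j\geq0$, let \emph{layer $j$} consist of the vertices $(x,y)\in R$ off the axes with $2^j\leq\max(|x|,|y|)<2^{j+1}$.
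Dyadic squares with $\max(1,2^{j-3})$ vertices per side cut layer $j$ into $O(1)$ small rectangles.
So in the half-plane from the claim, each layer has weight $O(\eps)$.
The axes contribute at most $4\eps$, and only $O(\log n)$ layers are non-empty.
Thus $w(R)/2=O(\eps\log n)$.

Finally, let the instance be unweighted, and let the longer side of $R$ have $a$ vertices.
If $a<8$, then $R$ is a union of $O(1)$ segments.
Otherwise the vertices with $\max(|x|,|y|)<a/16$ make up at most a quarter of $R$, and all other vertices lie on the axes or in $O(1)$ layers.
Hence $w(R)/2\leq w(R)/4+O(\eps)$.
\end{proof}

From now on, $\mu$ denotes the maximum of $\eps$ and the weights of all rectangles.
The rest of this section shows that $1=O((h+1)\mu)$, for arbitrary weights.

\subsection{Partitioning the grid graph}\label{sub:partition}

A \emph{column} is the vertex set of a maximal vertical path in $G$.
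Let $H$ be the graph whose vertices are the columns, two of them being adjacent if some edge of $G$ joins them.
The edges of $G$ between two adjacent columns form a \emph{door}.
The heights of the edges of a door form an interval.
Two doors on the same side of a column have disjoint intervals, with at least one height in between.

A door with $t$ edges encloses $t-1$ unit squares, and every unit square arises from exactly one door.
So $|E(H)|$ is the number of horizontal edges minus the number of unit squares, while $|V(H)|$ is $n$ minus the number of vertical edges.
Euler's formula gives
\begin{equation}\label{eq:cyclerank}
 |E(H)|-|V(H)|+1=h.
\end{equation}

If $e$ is a bridge of $H$ incident to a column $\sigma$, then the union of the columns that $e$ separates from $\sigma$ is a \emph{branch at $\sigma$}.

\begin{lemma}\label{lem:star}
The branches at a column $\sigma$, other than the two heaviest ones, have total weight at most $4\eps$.
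\end{lemma}

\begin{proof}
It suffices to show that on each side of $\sigma$ all branches but one have total weight at most $2\eps$.
Order the branches on one side by the heights of their doors.
We may assume that their union is heavy.
Let $B$ be the lowest branch such that the union $X$ of $B$ and the branches below it is heavy, and let $Y$ be the union of the branches above $B$.
Split $\sigma$ at the top of the door of $B$.
Both subpaths separate $X$ and $Y$, so $w(Y)\leq\eps$ by Lemma~\ref{lem:fork}.
Also $w(X\setminus B)\leq\eps$ by the choice of $B$.
\end{proof}

A \emph{corridor} is a path $\sigma_0,\sigma_1,\dots,\sigma_{k+1}$ in $H$ such that every other edge of $H$ incident to one of $\sigma_1,\dots,\sigma_k$ is a bridge.
For $1\leq i\leq k$, the \emph{bag} $V_i$ consists of $\sigma_i$ and the branches at $\sigma_i$ given by these other edges.
The bags are disjoint, and the \emph{weight} of the corridor is their total weight.
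\emph{Door $i$} is the door between $\sigma_i$ and $\sigma_{i+1}$, and $[\lo_i,\hi_i]$ is its interval of heights.
The only edges leaving $V_i$ are those of doors $i-1$ and $i$.
If these two doors are on the same side of $\sigma_i$, then $\sigma_i$ is a \emph{bend}.

Given a corridor, let $K$ be the subgraph induced by $\sigma_1\cup\dots\cup\sigma_k$.
A \emph{traversal} is a shortest path in $K$ from $\sigma_1$ to $\sigma_k$, and $\Lambda$ denotes its length.
Any walk that leaves a column and returns to it can be shortened by using a vertical segment instead.
We call this \emph{straightening}.
In particular, every shortest path in $K$ is \emph{direct}: it crosses some consecutive doors, each once, and otherwise moves vertically.
Conversely, any choice of one height in each of some consecutive doors defines a direct path.

\begin{lemma}\label{lem:half}
Every subpath of a traversal that has length at most $\Lambda/2$ is a shortest path in $G$.
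\end{lemma}

\begin{proof}
We may assume $\Lambda>0$.
For a vertex $v$ of $K$, regard $\min(\dist_K(\sigma_1,v),\Lambda)$ as a point $\varphi(v)$ of the cycle $\Z/\Lambda\Z$.
Then $\varphi$ changes by at most $1$ along an edge of $K$ and vanishes on $\sigma_1\cup\sigma_k$.
Consider a walk in $G$ between two vertices $u,v$ of $K$.
After straightening, it leaves $K$ only to go from $\sigma_1$ to $\sigma_k$ or back.
Hence its length is at least the cyclic distance between $\varphi(u)$ and $\varphi(v)$.
For the ends of our subpath, this distance equals the length of the subpath.
\end{proof}

Let $P$ be a direct path that crosses doors $i,\dots,j$ in this order.
In each of these doors, every edge not used by $P$ lies on the \emph{left hand} or on the \emph{right hand} of someone walking through the door along $P$.
We call $P$ a \emph{barrier between doors $i$ and $j$} if all edges of door $i$ on one hand, and all edges of door $j$ on the other hand, have an end on $P$.
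This includes the case that there are no such edges.

\begin{lemma}\label{lem:barrier}
If $P$ is a barrier between doors $i$ and $j$, then no walk in $G-P$ crosses both door $i$ and door $j$ while staying in $V_{i+1}\cup\dots\cup V_j$ in between.
\end{lemma}

\begin{proof}
It suffices to show that all edges of doors $i,\dots,j$ used by such a walk are on the same hand.
Between two consecutive ones, the walk stays in a single bag $V_m$.
Removing $P$ splits $\sigma_m$ into an upper and a lower part, which may be empty.

Suppose $\sigma_m$ is not a bend.
Then the edges of doors $m-1$ and $m$ at the upper part are on one hand, and those at the lower part are on the other.
The door of a branch in $V_m$ lies entirely above or entirely below the corridor door on the same side, so it does not meet both parts.
Hence the walk cannot change hands in $V_m$.

Suppose $\sigma_m$ is a bend, say with door $m$ above door $m-1$.
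Then the edges of door $m-1$ that avoid $P$ lie below $P$, and those of door $m$ lie above $P$.
As $P$ crosses the two doors in opposite directions, all these edges are on the same hand.
\end{proof}

\subsection{Cutting Strategies}\label{sub:cut}

In the next three lemmas we consider a corridor and a number $\nu\geq\mu$ such that every bag has weight at most $\nu$.
A \emph{section} is a run of consecutive bags $V_i,\dots,V_j$, and its doors are $i-1,\dots,j$.
Every section is the set of bags of a shorter corridor.
If the corridor has weight at least $s(\theta+\nu)$, then we can greedily cut off $s$ consecutive sections, each of weight more than $\theta$.
So to bound the weight by $O(\nu)$, it suffices to derive a contradiction from such sections for some $s=O(1)$ and $\theta=O(\nu)$.

\begin{lemma}\label{lem:hall}
If the corridor has no bend and all its doors have a height in common, then its weight is $O(\nu)$.
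\end{lemma}

\begin{proof}
Suppose there are $57$ sections of weight more than $3\nu$.
For one such section, let $I$ be the intersection of the intervals of its doors.
The vertices of its columns $\sigma_i$ with height in $I$ form a rectangle, of weight at most $\nu$.
Call the other vertices of these columns \emph{high} or \emph{low} according to whether they lie above or below $I$.
Call the vertices of a branch in one of its bags \emph{high} or \emph{low} according to whether the door of the branch lies above or below the corridor door on the same side.
Then the high vertices or the low vertices of the section form a heavy set.
By symmetry we may assume that the high vertices do so in $29$ sections, which we call \emph{good}.

We define nested runs of consecutive doors $J_0\supseteq J_1\supseteq J_2\supseteq J_3$, where $J_0$ consists of all doors.
In each $J_m$ we pick a door $t_m$ with $\hi_{t_m}$ minimum.
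All but at most one of the good sections within $J_m$ lie entirely on one side of $t_m$.
Choose the side with more of them, skip the one nearest to $t_m$, and let $J_{m+1}$ be the run of doors spanned by the remaining ones on that side.
Then $J_1,J_2,J_3$ contain at least $13,5,1$ good sections, respectively.

In two of these three steps we chose the same side.
Take the two corresponding doors $t_m$ together with $t_3$, and reverse the numbering of the corridor if necessary.
We obtain doors $a<b<d$ with a good section between $a$ and $b$, a good section between $b$ and $d$, and
\[
 \hi_i\geq\hi_a\quad\text{for }a\leq i\leq b,
 \qquad
 \hi_i\geq\hi_b\quad\text{for }b\leq i\leq d.
\]
As all doors share a height, there is a direct path $P$ that crosses doors $a,\dots,b-1$ at height $\hi_a$, doors $b,\dots,d-1$ at height $\hi_b$, and door $d$ at height $\hi_d$.
It is monotone in both coordinates, so it is a shortest path in $G$.
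Split it into $P_1$ and $P_2$ at its last vertex in $\sigma_b$.

Let $X$ consist of the vertices of $\sigma_{a+1},\dots,\sigma_b$ above height $\hi_a$, together with the branches in $V_{a+1},\dots,V_b$ attached to such vertices.
These are exactly the branches whose door lies above the corridor door on the same side, and they are attached only to vertices of $X$.
Hence every edge leaving $X$ has an end on $P_1$.
Moreover $X$ is heavy, because it contains the high vertices of a good section.
Define $Y\subseteq V_{b+1}\cup\dots\cup V_d$ in the same way with the height $\hi_b$.
Then $Y$ is heavy, and every edge leaving it has an end on $P_2$.
So both $P_1$ and $P_2$ separate $X$ and $Y$, contradicting Lemma~\ref{lem:fork}.
\end{proof}

\begin{lemma}\label{lem:straight}
If the corridor has no bend, then its weight is $O(\nu)$.
\end{lemma}

\begin{proof}
Suppose there are $17$ consecutive heavy sections, each with weight exceeding the bound of Lemma~\ref{lem:hall}.
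The doors of such a section have no common height, so two of them have disjoint intervals.
In each even-numbered section choose such a pair of doors $i<j$ with $j-i$ minimum.

We claim that some traversal is a barrier between the doors of each chosen pair.
Consider a traversal that crosses door $m$ at height $y_m$, and a chosen pair with, say, $\hi_i<\lo_j$.
By minimality, the interval of each door between $i$ and $j$ meets those of both $i$ and $j$, so it contains $\hi_i$.
Replace $y_i,\dots,y_{j-1}$ by $\hi_i$, and replace $y_j$ by $\lo_j$.
Since $y_i\leq\hi_i<\lo_j\leq y_j$, this does not increase $\sum_m|y_{m+1}-y_m|$, so we again have a traversal.
It uses the top edge of door $i$ and the bottom edge of door $j$, and hence is a barrier between them.
The eight even-numbered sections have no doors in common, so we can do this for all eight pairs.

The resulting traversal has a subpath that crosses exactly the doors of sections $2,\dots,8$, and another that crosses exactly those of sections $10,\dots,16$.
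We can choose them edge-disjoint.
One of them, say the first, has length at most $\Lambda/2$, so it is a shortest path in $G$ by Lemma~\ref{lem:half}.
Split it at a vertex of section $5$.
One part contains a barrier on either side of section $3$, and the other contains a barrier on either side of section $7$.
By Lemma~\ref{lem:barrier}, both parts separate sections $3$ and $7$, contradicting Lemma~\ref{lem:fork}.
\end{proof}

For corridors with bends, shortest paths no longer suffice.
In a spiral, for instance, they may never touch the outer wall.
Instead, Alice starts at a bend and races to build one barrier.
She then has time to close a second door before Bob can arrive by going around through the rest of the graph.

\begin{lemma}\label{lem:corridor}
Every corridor has weight $O(\nu)$.
\end{lemma}

\begin{proof}
Suppose there are $225$ consecutive heavy sections, each with weight exceeding the bound of Lemma~\ref{lem:straight}.
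Then each of them contains a bend.
Fix a traversal $\gamma$.
Form $14$ groups of $15$ consecutive sections, with a spare section before and after each group.
For some group, the minimal subpath of $\gamma$ that crosses all its doors has length $\ell\leq\Lambda/14$.
We work in this group, and call a door $e$ \emph{short} if $\hi_e-\lo_e\leq\ell$.

\medskip\noindent\textbf{Short doors.}
We claim that any three consecutive sections of the group have a short door.
They contain three consecutive bends.
The corridor runs from the first to the second bend, and from the second to the third, in opposite horizontal directions.
Say the first of these runs has at most as many doors as the second.
Then the two doors of the first bend and some door of the second run lie between the same two vertical lines.
These three doors have disjoint intervals, and $\gamma$ crosses them at heights that differ by at most $\ell$.
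So the middle one is short.

Choose short doors $e_1,e_2,e_3,e_4$ in sections $1$--$3$, $5$--$7$, $9$--$11$ and $13$--$15$ of the group, and choose a bend $\sigma_m$ in section $8$.
Then $e_1<e_2<m\leq e_3<e_4$.
The bags between $e_1$ and $e_2$ form a heavy set, and so do the bags between $e_3$ and $e_4$.

Put $Z=V_{e_1+1}\cup\dots\cup V_{e_4}$.
Let $F'$ and $F$ be the sets of ends outside $Z$ of the edges of doors $e_1$ and $e_4$, respectively.
Then
\begin{equation}\label{eq:around}
 \dist_{G-Z}(F,F')\geq\Lambda-3\ell\geq11\ell.
\end{equation}
Indeed, a walk from $F$ to $F'$ in $G-Z$ begins with a walk to $\sigma_k$ and ends with a walk from $\sigma_1$, both inside the bags.
Straighten these two walks, and join their ends in $F$ and $F'$ by a part of $\gamma$ and two vertical segments, each of length at most $\ell$.
This gives a walk in $K$ between $\sigma_1$ and $\sigma_k$, which has length at least $\Lambda$.

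\medskip\noindent\textbf{Alice's strategy.}
Alice starts at a vertex $p\in\sigma_m$ whose height lies strictly between the intervals of doors $m-1$ and $m$.
Let $b$ be Bob's start.
We may reverse the numbering of the corridor and reflect the plane.
Using~\eqref{eq:around}, we can thus assume that door $m$ lies above $p$ and that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $b\notin Z$ and $\dist_{G-Z}(b,F)>5\ell$;
\item $b\in V_i$ for some $i$ with $e_1<i<m$;
\item $b\in V_m$ and $b$ is not higher than $p$.
\end{enumerate}

For someone walking forward through door $m$, the vertex $p$ is on one hand.
Let $f$ be the outermost edge of door $e_3$ on the other hand.
Let $Q$ be a shortest path in $K$ from $p$ to the end of $f$ in $\sigma_{e_3}$, followed by $f$.
Then $Q$ is a barrier between doors $m$ and $e_3$.

Extend $Q$ to a direct path $P$ as follows.
Cross the doors strictly between $e_3$ and $e_4$ at the same heights as $\gamma$, cross door $e_4$ at its top edge, and then walk down through all of $F$.
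Compared with $\gamma$, the path $P$ makes at most four additional vertical moves of length at most $\ell$ each.
So its length is at most $5\ell$.
Alice follows $P$.

\medskip\noindent\textbf{Bob cannot interfere.}
Let $W=V_{e_3+1}\cup\dots\cup V_{e_4}\cup F$.
This set is heavy, and $P\subseteq Q\cup W$.
We show that Bob never claims a vertex of $Q\cup W$, which contradicts the definition of $\eps$.
Note that $b\notin Q\cup W$.
Assume that he first claims such a vertex $v$ in round $j$.
Up to then Alice has followed $P$ unhindered.

\begin{description}
\item[Case 1: $v\in F$.]
As $v$ is still free, we have $j<5\ell$.
Bob has not been in $W$ before.
So he reached $v$ by a walk in $G-Z$ that starts in $F'$, or starts at $b$ with (a) in force.
This contradicts~\eqref{eq:around} or (a).

\item[Case 2: $v\in W\setminus F$.]
Then Bob has just crossed door $e_3$, having come from door $m$.
He did not use $f$, whose first end is on $Q$.
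So his walk avoids $Q$, contradicting Lemma~\ref{lem:barrier}.

\item[Case 3: $v\in Q\setminus W$.]
Let $z$ be the last vertex of $\sigma_m$ on Bob's path so far.
Either $z=v$ or he left $z$ through door $m$, so $z$ lies above $p$.
Before visiting $z$ he was at a vertex not higher than $p$: in case (c) at his start, and otherwise when he crossed door $m-1$.
Hence he needed at least $\dist_K(p,z)$ steps to reach $z$.
By straightening, he needed at least $\dist_K(z,v)$ further steps to reach $v$.
Thus $j\geq\dist_K(p,v)$.
But Alice claims $v$ in round $\dist_K(p,v)$, before Bob moves, a contradiction.\qedhere
\end{description}
\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:alice}]
By Lemma~\ref{lem:rect}, it suffices to show that $1=O((h+1)\mu)$.

Call a branch \emph{pendant} if its columns induce a tree in $H$.
Its \emph{root} is its column incident to the defining bridge, and its \emph{children} are the branches at the root that it contains.
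If $h=0$, then $H$ is a tree by~\eqref{eq:cyclerank}, and we also call $V$ pendant, with an arbitrary root.

First let $T$ be pendant with $w(T)<1-4\eps$.
Starting at its root, pass repeatedly to the root of a heaviest child, until there is no child left.
At each column on the way, the branch containing $V\setminus T$ has weight more than $4\eps$, so it is one of the two heaviest by Lemma~\ref{lem:star}.
Hence the children that we do not enter have total weight at most $4\eps$.
As columns are rectangles, $T$ consists of one column and the bags of a corridor, each of weight at most $5\mu$.
Lemma~\ref{lem:corridor} gives $w(T)=O(\mu)$.

Next suppose that some pendant set has weight at least $1-4\eps$, as is the case when $h=0$.
Take a minimal such set $T$.
Each of its children has weight $O(\mu)$, so $w(T)=O(\mu)$ by Lemma~\ref{lem:star}.
Then $1\leq w(T)+4\eps=O(\mu)$ and we are done.

So we may assume that $h\geq1$ and that every pendant set has weight $O(\mu)$.
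Let $H'$ arise from $H$ by repeatedly deleting vertices of degree $1$.
The deleted columns form pendant branches at the columns of $H'$.
By Lemma~\ref{lem:star}, each column of $H'$ together with these branches has weight $O(\mu)$.
By~\eqref{eq:cyclerank}, either $H'$ is a cycle, or it has at most $2h-2$ vertices of degree at least $3$ and its other vertices form at most $3h-3$ paths.
Thus the vertices of degree $2$ in $H'$ are covered by $O(h)$ paths, and each of these paths is a corridor or has at most two vertices.
By Lemma~\ref{lem:corridor}, each accounts for a weight of $O(\mu)$.
Summing up gives $1=O(h\mu)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:bob}

The upper bound follows from Theorem~\ref{thm:alice}(i).
For the lower bound, we construct for every $N\geq10$ a grid graph with $3N+3$ holes and unweighted value $1-O(1/N)$.
This suffices, since for $h<33$ the bound is trivial when $C$ is large.

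\subsection{The graph}

Take four concentric cycles with vertices $s_i$, $u_i$, $v_i$ and $t_i$, respectively, where $i\in\Z/N\Z$.
The $s$-cycle and the $t$-cycle are the \emph{hubs}, and the $u$-cycle and the $v$-cycle are the \emph{rings}.
For every $i$ add the \emph{spokes} $s_iu_i$ and $v_it_i$ and the \emph{rung} $u_iv_i$.
Subdivide $s_0s_1$ by a vertex $s$ and $t_0t_1$ by a vertex $t$.
At each of $s$ and $t$ attach a new cycle, called a \emph{loop}.
The result is a plane graph of maximum degree $4$ with $3N+3$ bounded faces.

Every planar graph of maximum degree at most $4$ has a subdivision that is a subgraph of $\Z^2$~\cite{V81}.
Take such a drawing and scale it by a large integer $k$.
In this section, $o(\cdot)$ refers to $k\to\infty$ with $N$ fixed.
Every edge is now drawn as a path that contains a scaled unit segment.
We can replace part of the middle third of this segment by a square wave of period $4$ and amplitude $\lfloor k/10\rfloor$.
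In this way we can give the edge a length of $(1+o(1))\lambda$, for any $\lambda$ with $k=o(\lambda)$ and $\lambda=o(k^2)$.
The graph remains an induced subgraph of $\Z^2$ and has $3N+3$ holes.

Put $L=k^{5/4}$ and $M=k^{3/2}$.
We leave the hubs and the rungs unchanged, so that their total length is $o(L)$.
Up to factors $1+o(1)$, we give each spoke length $L$, each loop length $3L$, each edge of the $u$-ring length $20L$, and each edge of the $v$-ring length $M$.
We keep referring to these paths as edges.
All but $o(M)$ vertices lie on the $v$-ring.

\subsection{Bob's strategy}

We show that Bob can keep Alice out of all but one edge of the $v$-ring, and can claim all but $O(1)$ of these edges himself.
For large $k$ this gives a value of $1-O(1/N)$.

\begin{description}
\item[Case 1: Alice starts on a loop, but not at $s$ or $t$.]{\ \\}
Bob starts at the vertex where this loop is attached, which traps her.
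He then walks to the $v$-ring and around it.

\item[Case 2: Alice starts in the interior of a ring edge.]{\ \\}
Bob starts at the nearer end of this edge.
Alice needs more than $9L$ steps to get to the other end.
Bob gets there in less than $3L$ steps, using two spokes and a hub, and so traps her.
He then walks around the $v$-ring, away from her edge, after taking a rung if necessary.

\item[Case 3: Alice starts on a hub, a spoke or a rung.]{\ \\}
Let $A$ be the union of the $s$-hub, its loop, its spokes and all rungs.
Suppose first that Alice starts in $A$, but not at a vertex $v_i$.
Let $d\leq L+o(L)$ be her distance from the $s$-hub.
If $d>0$, let $i$ be the index of her spoke or rung.

Bob starts on the loop at $t$, at a vertex from which the two ways to $t$ have lengths $\frac32L-d+o(L)$ and $\frac32L+d+o(L)$.
He takes the second way if Alice's first move brings her closer to the $s$-hub, and the first way otherwise.
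Let $\tau=L+d$ in the former case and $\tau=L-d$ in the latter.
So Bob reaches $t$ in round $\tau+\frac12L+o(L)$.

By round $\tau+o(L)$, Alice has left $A$, or is stuck, or is trapped in the loop at $s$.
On the other hand, she cannot reach the $t$-hub before round $\tau+L-o(L)$, and she cannot complete a ring edge before round $19L$.
So when Bob is at $t$, he knows where she has gone, and he has time for the following replies.
We describe them for increasing indices; the other direction is symmetric.

If Alice has entered the spoke $v_jt_j$, then Bob walks along the hub through $t_j$, which traps her.
He chooses his direction so that he can go on to the next spoke, say to $t_{j+1}$, and he walks to $v_{j+1}$.
If she has not left $A$, he does the same for an arbitrary $j$.

If she has entered a ring edge from index $j$ to index $j+1$, then Bob walks through $t_{j+1}$ to $v_{j+1}$.
This traps her if her edge is on the $v$-ring, or if she has claimed $u_{j+1}$ before.
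Otherwise there are two possibilities.
If she has claimed $u_{j+2}$, then $i=j+2$ and she has also claimed $s_{j+2}$ and $s_j$.
So she can get no further than the edges at $u_{j+1}$, the part of the hub between $s_j$ and $s_{j+2}$ that contains $s_{j+1}$, and the loop at $s$.
If she has not claimed $u_{j+2}$, then rungs $j+1$ and $j+2$ are free, and Bob traps her by walking through $u_{j+1}$ and $u_{j+2}$ to $v_{j+2}$.

In every case Bob is now on the $v$-ring and can follow it to $v_{j-1}$.
Moreover, the rings and rungs with indices $j+3,\dots,j-1$ are free and out of Alice's reach, except possibly for $u_i$ and rung $i$.

For the remaining start vertices, exchange $s$ with $t$ and $u$ with $v$ in this strategy.
It only uses that ring edges are longer than $19L$, so it still applies.
Now Bob ends up on the $u$-ring, and the possible exceptions are $v_i$ and rung $i$.
He takes a free rung to the $v$-ring and follows it, using the $u$-ring only to get past index $i$.
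He misses $O(1)$ edges of the $v$-ring.
\end{description}

This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Open Problems}\label{sec:open}

For unweighted grid graphs we have determined the order of the gap between the largest value and $1$.
For arbitrary weights our bounds on this gap differ by a factor of order $\log n$, and this factor enters only through Lemma~\ref{lem:rect}.
The weights for which we cannot improve that lemma are spread evenly over clusters at exponentially growing distances along a ray.
Alice can encircle half of one cluster, but Bob overtakes her while she does so.
We expect that she can do better.

\begin{conjecture}
There is a constant $c>0$ such that every weighted instance on a grid graph with $h$ holes has value at most $1-c/(h+1)$.
\end{conjecture}

The constant $c$ given by our proof is very small, and it would be interesting to find the exact supremum for $\mathcal{G}_0$.
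Even the empty square board is not understood.
If its side has an even number of vertices, then Bob secures a tie by mirroring Alice's moves.
We do not know whether Alice can come close to a tie.

\begin{conjecture}
The value of unweighted \texttt{Tron} on the $m\times m$ grid tends to $0$ as $m\to\infty$.
\end{conjecture}

\begin{thebibliography}{10}

\bibitem{BK90}
H.~L. Bodlaender, T.~Kloks, Fast algorithms for the Tron game on trees, Technical Report RUU-CS-90-11, Utrecht University, 1990.

\bibitem{HRUW14}
D.~Hoske, J.~Rollin, T.~Ueckerdt, S.~Walzer, Playing weighted Tron on trees, arXiv:1412.4100, 2014.

\bibitem{M12}
T.~Miltzow, Tron, a combinatorial game on abstract graphs, in: Fun with Algorithms, LNCS 7288, Springer, 2012, pp. 293--304.

\bibitem{V14}
G.~Viglietta, Gaming is a hard job, but someone has to do it!, Theory of Computing Systems 54 (2014) 595--621.

\bibitem{GMW17}
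A.~G\k{a}gol, P.~Micek, B.~Walczak, Graph sharing game and the structure of weighted graphs with a forbidden subdivision, Journal of Graph Theory 85 (2017) 22--50.

\bibitem{FFFS04}
S.~P. Fekete, R.~Fleischer, A.~Fraenkel, M.~Schmitt, Traveling salesmen in the presence of competition, Theoretical Computer Science 313 (2004) 377--392.

\bibitem{GMPPR14}
D.~Gerbner, V.~M\'esz\'aros, D.~P\'alv\"olgyi, A.~Pokrovskiy, G.~Rote, Advantage in the discrete Voronoi game, Journal of Graph Algorithms and Applications 18 (2014) 439--457.

\bibitem{CD95}
V.~Chepoi, F.~Dragan, On Condorcet and median points of simple rectilinear polygons, in: Fundamentals of Computation Theory, LNCS 965, Springer, 1995.

\bibitem{BCE10}
H.-J. Bandelt, V.~Chepoi, D.~Eppstein, Combinatorics and geometry of finite and infinite squaregraphs, SIAM Journal on Discrete Mathematics 24 (2010) 1399--1440.

\bibitem{V81}
L.~G. Valiant, Universality considerations in VLSI circuits, IEEE Transactions on Computers C-30 (1981) 135--140.

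\end{thebibliography}

\end{document}
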